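# Nonlinear Non-Gaussian Component Analysis: Straight Lines Are the Only Obstruction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Non-Gaussian Component Analysis (NGCA) separates a signal lying in a linear subspace from Gaussian noise of large amplitude and unknown covariance. We study the nonlinear problem, where the signal has an arbitrary law on an unknown real algebraic set, and determine exactly for which sets the noise can be learned. If the set contains a straight line, the noise covariance is not identifiable, and even for bounded signals the minimax rate is at best logarithmic. If it contains no line, the covariance is determined by the moments up to an order which depends on the degree of the equations and *not on the dimension*. It can then be estimated from a number of samples polynomial in the dimension, the inverse accuracy and a parameter quantifying the absence of lines. The set may be singular or unbounded, and the signal needs no density, no moments and no quantitative non-Gaussianity. A semidefinite program attains such a bound in polynomial time whenever the absence of lines has a sum-of-squares certificate. We show that certificates exist for all well-conditioned line-free manifolds of bounded intrinsic dimension, and for strongly convex hypersurfaces of any dimension.

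## 1 Introduction

### 1.1 Setting and general principle

Let $X_1,\dots,X_n$ be independent copies of a random vector
$$X=S+N\in\mathbb R^d,\qquad N\sim\mathcal N(0,\Gamma)\ \text{ independent of } S. \tag{1}$$
The noise need not be small, and $\Gamma$ is an arbitrary unknown positive semidefinite matrix. Blanchard et al. [2006] introduced NGCA for signals confined to a linear subspace, and proposed a nonlinear extension as a topic for future research. The linear problem now has polynomial-time algorithms [Tan and Vershynin, 2018, Goyal and Shetty, 2019], and lower bounds in terms of the number of moments that the signal shares with a Gaussian [Diakonikolas et al., 2023].

Here the linear equations satisfied by the signal are replaced by polynomial ones. We assume that $S$ takes its values in an unknown set
$$V=\{s\in\mathbb R^d: Q_1(s)=\dots=Q_J(s)=0\},\qquad \deg Q_j\le r,$$
and say that $V$ is *defined in degree $r$*. We call $V$ *line-free* if it contains no straight line.

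The central unknown is $\Gamma$. When it is known, the moments of $S$ can be estimated without bias, and González-Sanz et al. [2025] recover the equations of $V$ from them. These authors leave the estimation of $\Gamma$ open. Other existing results restrict either the noise or the signal.

- Quadrics can be fitted when $\Gamma$ is known up to a scalar [Kukush et al., 2004]. Work on manifolds under large Gaussian noise takes the noise to be isotropic [Genovese et al., 2012, Fefferman et al., 2023].
- Unknown noise laws have been treated when the noise has independent coordinates [Schennach and Hu, 2013, Capitao-Miniconi and Gassiat, 2023].
- An unrestricted $\Gamma$ has been treated for signals with finitely many values [Lindsay, 1989, Wu and Yang, 2020, Agostini et al., 2021]. For a linear relation, identifiability requires a non-Gaussian signal [Reiersøl, 1950]. For general signals the rates are logarithmic [Matias, 2002].

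We prove that one geometric property decides the question for all algebraic sets:

> *The noise covariance can be estimated at a polynomial rate, uniformly over the signal laws on each bounded part of $V$, if and only if $V$ is line-free. In that case the exponent of the rate, and the number of moments needed, can be chosen to depend on $r$ only.*

Thus curvature takes over the role which non-Gaussianity plays in the linear theory.

The independence of the dimension is the main point. General arguments from algebraic geometry, such as those of Belkin and Sinha [2010], concern finite-dimensional families and give exponents that depend on the number of parameters. Here the law of $S$ is an infinite-dimensional nuisance, and already for $r=2$ the set $V$ may have $2^d$ components.

### 1.2 Presentation of the method

Linear NGCA rests on a first-order Stein identity. An equation of degree $r$ gives in the same way an identity of order $r$. Suppose that a wrong matrix $G$, together with some equation $Q'$, also satisfies such an identity. Then the law of $S$ solves a partial differential equation in which all derivatives are taken along the range of $\Delta=\Gamma-G$.

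This equation has variable coefficients, and its leading terms may vanish. However, its characteristic curves are *straight*, and they stay inside $V$. If $V$ is line-free they must have zero velocity. We deduce, one order at a time, that all coefficients of the equation vanish on the support of $S$. This produces lines in the zero set of $Q'$ unless $\Delta=0$. The number of algebraic operations in this argument depends on $r$ only. For this reason it tolerates sampling errors and can be carried out inside a semidefinite relaxation.

Several ingredients come from elsewhere. Propagation of supports along characteristics is classical in analysis [Bony, 1969, Hörmander, 1983, Chapter 8]. Our algebraic version of it resembles the multiplier ideals of Kohn [1979]. The passage from an identifiability proof to an algorithm is the sum-of-squares method [Lasserre, 2001, Barak and Steurer, 2014]. Heavy tails are removed by Gaussian damping [Anderson et al., 2015].

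Section 2 sets up the model and states the identifiability theorem. Section 3 describes the estimator and bounds its error. Section 4 gives examples and the converse. All proofs are in the Appendix.

## 2 Theoretical framework

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|f\|_1$ for the sum of the absolute coefficients of a polynomial $f$. Throughout, $r\ge2$.

### 2.1 Motivation

For a symmetric matrix $G$, define on polynomials the operator
$$H_G=\exp\Big(\tfrac12\sum_{a,b}G_{ab}\partial_a\partial_b\Big).$$
The series terminates, $H_GH_{G'}=H_{G+G'}$, and $H_\Gamma f(s)=\mathbb E f(s+N)$. The moments obtained by removing noise of covariance $G$ from the data are
$$M_G(f)=\mathbb E\,[H_{-G}f(X)]=\mathbb E\,[H_{\Gamma-G}f(S)]. \tag{2}$$
In particular $M_\Gamma(Q_jg)=0$ for every polynomial $g$ for which the moments exist. We will use Wick's product formula.

**Lemma 2.1** *For all polynomials $f,g$,*
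$$H_G(fg)=\sum_\alpha\frac1{\alpha!}\,\big((G\nabla)^\alpha H_Gf\big)\,\big(\partial^\alpha H_Gg\big).$$

Take a linear equation $Q(s)=\langle u,s\rangle$ and $g=H_\Gamma h$. By the lemma, $M_\Gamma(Qg)=0$ reads
$$\langle u,\mathbb E[Xh(X)]\rangle=\langle\Gamma u,\mathbb E[\nabla h(X)]\rangle .$$
For whitened data $\Gamma u=u$, so $u$ is orthogonal to $\beta(h)=\mathbb E[Xh(X)-\nabla h(X)]$. This is the key proposition of Blanchard et al. [2006]. In higher degree, whitening no longer eliminates $\Gamma$, and the identities are nonlinear in the unknowns.

### 2.2 Main model

Put $\partial_v^\ell Q(s)=\frac{d^\ell}{d\tau^\ell}Q(s+\tau v)|_{\tau=0}$. This is a polynomial in $(s,v)$. Whenever $v$ depends on $s$, it is substituted after the differentiation. For a system $Q=(Q_j)$ define
$$\Phi_Q(s,v)=(1+\|s\|^2)^r\sum_j\sum_{\ell=1}^r\|v\|^{2(r-\ell)}\big(\partial_v^\ell Q_j(s)\big)^2 .$$
This is a form of degree $2r$ in $v$. For $s\in V$ and $v\neq0$, it vanishes exactly when the line $s+\mathbb Rv$ lies in $V$.

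Let $L\ge2$ be an integer. A model (1) belongs to the class $\mathcal C(r,L)$ if

(i) $d\le L$, $\|\Gamma\|\le L$ and $\mathbb P[\|S\|\le L]\ge\frac12$;

(ii) $Q_j(S)=0$ almost surely, for a system of at most $L$ polynomials with $\deg Q_j\le r$ and $\|Q_j\|_1\le L$;

(iii) almost surely, the form
$$v\mapsto\Phi_Q(S,v)-L^{-1}\|v\|^{2r} \tag{3}$$
is nonnegative.

It belongs to $\mathcal C_{\rm sos}(r,L)$ if moreover the form (3) is almost surely a sum of squares of polynomials in $v$. These squares may depend on $S$ in any way.

Condition (iii) only quantifies the absence of lines:

**Lemma 2.2** *Let $V$ be line-free and defined in degree $r$, and let $R>0$. Consider models with $S\in V$ and $\|\Gamma\|\le R$. Those with $\|S\|\le R$ all belong to one class $\mathcal C(r,L)$. Those with $\mathbb P[\|S\|\le R]\ge\frac12$ all belong to one class $\mathcal C(r',L')$.*

### 2.3 Key result

**Theorem 2.3** *For every $r$ there is an integer $K(r)$ such that the following holds in every dimension. Let $X=S+N$ and $X'=S'+N'$ be two models (1), with noise covariances $\Gamma$ and $\Gamma'$. Suppose that $S$ and $S'$ lie on line-free sets $V$ and $V'$ defined in degree $r$.*

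*(a) If $X$ and $X'$ have finite and equal moments up to order $2K(r)$, then $\Gamma=\Gamma'$.*

*(b) Without any moment assumption, if $X$ and $X'$ have the same law, then $\Gamma=\Gamma'$ and $S,S'$ have the same law.*

## 3 Procedure

### 3.1 Principle

Let $\widehat M_G$ be defined as in (2), with the empirical mean over the data in place of the expectation over $X$. We look for a matrix $G$ and a system $Q'$ with two properties. The equations $Q'$ should nearly hold under $\widehat M_G$, and condition (iii) should nearly hold on average under $\widehat M_G$. The law of the signal is never estimated.

### 3.2 Damping the tails

Each $X_i$ is first retained, independently of the others, with probability $\exp(-\|X_i\|^2/(2L^2))$.

**Lemma 3.1** *Assume (i) and put $B=(I+\Gamma/L^2)^{-1}$.*

*(a) An observation is retained with probability at least $1/6$. A retained observation follows model (1) with noise covariance $B\Gamma$ and a signal $\bar S\in BV$ having all moments.*

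*(b) For every $K$ there is an integer $C_0=C_0(r,K)$ with the following property. If the original model is in $\mathcal C(r,L)$, then the new one is in $\mathcal C(r,L_1)$ with $L_1=L^{C_0}$, and $\mathbb E\|\bar S\|^{4K}\le L_1^{4K}$. The same holds for $\mathcal C_{\rm sos}$.*

### 3.3 Relaxation

Let $z$ be a vector of variables listing the entries of a symmetric matrix $G$ and the coefficients of polynomials $Q'_1,\dots,Q'_L$ of degree at most $r$. A *pseudo-expectation of order $K$ and scale $L_1$* is a linear functional $\widetilde{\mathbb E}$ on the polynomials in $z$ of degree at most $2K$ such that
$$\widetilde{\mathbb E}1=1,\qquad \widetilde{\mathbb E}g^2\ge0\ \ (\deg g\le K),\qquad|\widetilde{\mathbb E}z^\nu|\le L_1^{|\nu|}.$$
Evaluation at a point with coordinates in $[-L_1,L_1]$ is an example. On polynomials in $(s,z)$, the operators $H_G$, $M_G$ and all derivatives act on $s$ only.

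Put $\varepsilon_n=n^{-1/4}$ and let $e_1,\dots,e_d$ be the standard basis. We impose two constraints.

**(C1)** For each $j$ and each monomial $g(s,z)$ of degree at most $K$,
$$|\widetilde{\mathbb E}\,\widehat M_G(Q'_jg)|\le\varepsilon_n.$$

**(C2)** For each $a\le d$, the following polynomial in $\gamma\in\mathbb R^d$ is nonnegative:
$$\widetilde{\mathbb E}\Big[\widehat M_G\big(\Phi_{Q'}(\cdot,\gamma-Ge_a)\big)-L_1^{-1}\|\gamma-Ge_a\|^{2r}\Big]+\varepsilon_n(1+\|\gamma\|^2)^r .$$

The *exhaustive version* searches among evaluations at points of the grid of mesh $1/n$ with coordinates in $[-L_1,L_1]$. The *semidefinite version* searches among all pseudo-expectations, and requires the polynomial in (C2) to be a sum of squares. For fixed $r$ and $K$ this is a semidefinite feasibility problem of size polynomial in $L$.

### 3.4 Full procedure

> **Input:** data $X_1,\dots,X_n$; parameters $r,L$.
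>
> **Damping.** Retain $X_i$ with probability $\exp(-\|X_i\|^2/(2L^2))$.
>
> **Moments.** Compute the empirical moments of the retained points up to order $2K$, where $K=K(r)$.
>
> **Main step.** Find $\widetilde{\mathbb E}$ satisfying (C1) and (C2). If none is found, return $0$.
>
> **Rounding.** Clip the eigenvalues of $\widetilde{\mathbb E}G$ to $[0,L]$ and call the result $\bar G$.
>
> **Output:** $\widehat\Gamma=\bar G(I-\bar G/L^2)^{-1}$.

Figure 1: Pseudocode of the estimator.

### 3.5 Bounds on the estimation error

**Theorem 3.2** *For every $r$ there are $K$ and $c,C>0$, depending on $r$ only, such that the following holds for all $n$ and $L$.*

*(a) The exhaustive version satisfies*
$$\sup_{\mathcal C(r,L)}\mathbb E\|\widehat\Gamma-\Gamma\|\le L^Cn^{-c}.$$

*(b) The semidefinite version runs in time $(nL)^C$ and satisfies the same bound over $\mathcal C_{\rm sos}(r,L)$.*

**Comments.**

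1. Accuracy $\delta$ is reached with $(L^C/\delta)^{1/c}$ samples. No eigenvalue gap, minimal weight or separation enters this bound. The signal may concentrate near a singular point of $V$, or on a subset of much higher degree.

2. If $\|S\|\le L$, the moments of $S$ up to any fixed order $t$ are recovered at a rate of the same form, with $C$ depending also on $t$. One applies $\widehat M_{\widehat\Gamma}$ to the undamped data. Indeed, on $\{\|G\|\le2L\}$ the map $G\mapsto M_G(s^\alpha)$ is $L^C$-Lipschitz, and the supremum of $|\widehat M_G(s^\alpha)-M_G(s^\alpha)|$ has expectation at most $L^Cn^{-1/2}$. This gives the moment matrix of the noiseless signal, on which polynomial kernel PCA and the method of González-Sanz et al. [2025] are based.

3. The constants produced by the proof are very large, and we do not claim that they are sharp. Some loss with $r$ is unavoidable: necessarily $c\le1/r$ (Appendix B.4).

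## 4 Examples and failure modes

### 4.1 When polynomial time is guaranteed

The sum-of-squares requirement is automatic under a simple second-order condition.

**Proposition 4.1** *Let $m\ge0$. Assume (i), (ii), $\|S\|\le L$, and, if $m\ge1$, also (iii). Suppose that for almost every value $s$ of $S$ there are $c_j\in[-1,1]$ such that*
$$\Omega=\sum_jc_j\nabla^2Q_j(s)+L\sum_j\nabla Q_j(s)\nabla Q_j(s)^\top$$
*is positive semidefinite, with at most $m$ eigenvalues below $1/L$. Then the model belongs to $\mathcal C_{\rm sos}(r',L^{C'})$, where $r'$ and $C'$ depend only on $r$ and $m$.*

**(A) Manifolds of low intrinsic dimension.** Take $c_j=0$. The condition says that the Jacobian of the equations has $d-m$ singular values of size at least $1/L$. Hence polynomial time is attained for all bounded signals on well-conditioned line-free manifolds of fixed dimension $m$, even if they span $\mathbb R^d$. For $d\le m$ the condition on $\Omega$ is void.

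**(B) Convex sets of any dimension.** Take $m=0$. The condition asks that some combination of the Hessians be positive definite on the tangent space. It covers ellipsoids, elliptic paraboloids, the hyperboloid $y^2-\|t\|^2=1$, and all strongly convex algebraic hypersurfaces. It is preserved by products, with arbitrary dependence between the blocks, and by well-conditioned affine maps, which need not be known.

**(C) Errors in variables.** The graph of a univariate polynomial of degree at least two is line-free. So polynomial regression with jointly Gaussian errors in both variables has an identifiable error covariance. This holds for every correlation of the errors and every law of the regressor, including the Gaussian law that has to be excluded in the linear case.

### 4.2 Sets containing a line

**Theorem 4.2** *Suppose that $V$ contains the line $s_0+\mathbb Rw$, with $\|w\|=1$. Then $\Gamma$ is not identifiable among signals on $V$. Moreover, for $n\ge3$ and every estimator,*
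$$\sup\mathbb E\|\widehat\Gamma-\Gamma\|\ge c_0\frac{\log\log n}{\log n}.$$
*Here $c_0>0$ is universal, and the supremum is over $I\preceq\Gamma\preceq2I$ and the signals on the segment $s_0+[-1,1]w$.*

The proof is a standard moment-matching construction [cf. Wu and Yang, 2020]. Together with Lemma 2.2 and Theorem 3.2 it gives the announced dichotomy.

**Corollary 4.3** *Let $V$ be defined in degree $r$. Consider the minimax risk for $\Gamma$ over all models with $S\in V$, $\|S\|\le R$ and $\|\Gamma\|\le R$. If $V$ is line-free, this risk is $O(n^{-c(r)})$ for every $R$. Otherwise it is at least $c_0\log\log n/\log n$ for all large $R$.*

## 5 Conclusion

For signals on algebraic sets, straight lines are the only obstruction to learning an arbitrary Gaussian noise. Once they are excluded, a number of moments independent of the dimension determines the noise, with polynomial stability.

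Three questions remain open. The first is the true size of $K(r)$ and $c(r)$. The second is whether polynomial time is possible on all of $\mathcal C(r,L)$, without a certificate. The third is to combine this theory with linear NGCA, for sets which contain lines along which the signal is non-Gaussian.

## A Proofs of the theorems

### A.1 A calculus of small polynomials

In A.1–A.3 we work under the following assumptions. We have $d\le L$, $\|\Gamma\|\le L$, condition (ii), and $\mathbb E\|S\|^{2K}\le L^{2K}$. There are at most $L$ candidate polynomials $Q'_j$. The functional $\widetilde{\mathbb E}$ has order $K\ge2r+1$ and scale $L$. For some $\varepsilon\in[0,1]$,
$$|\widetilde{\mathbb E}M_G(Q'_jg)|\le\varepsilon\|g\|_1\qquad\text{for all $j$ and all $g(s,z)$ with $\deg g\le K$}. \tag{4}$$
Finally, one of the following holds.

- **Case 1.** $\widetilde{\mathbb E}$ is a point evaluation, $\varepsilon=0$, and $V$ is line-free.
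- **Case 2.** $\widetilde{\mathbb E}$ is a point evaluation, and (3) is almost surely nonnegative.
- **Case 3.** The form (3) is almost surely a sum of squares.

For a polynomial $f(s,z)$ of degree at most $2K$, put $\langle f\rangle=\mathbb E\,\widetilde{\mathbb E}f(S,z)$. This functional is nonnegative on squares, so it satisfies the Cauchy–Schwarz inequality. Also $|\langle f\rangle|\le\|f\|_1L^{\deg f}$.

We say that

- a number is *$k$-small* if its absolute value is at most $L^k\varepsilon^{1/k}$;
- $f$ is *$k$-bounded* if $\deg f\le k$ and $\|f\|_1\le L^k$;
- $f$ is *$k$-null* if it is $k$-bounded and $\langle f^2\rangle$ is $k$-small.

**Convention.** We omit the level $k$. An assertion such as "if $P$ is null, then $f$ is null" means the following. For each $k$ there is $k'\ge k$, depending only on $k$ and $r$, such that if $K\ge k'$ and $P$ is $k$-null, then $f$ is $k'$-null. Levels never depend on $d,L,\varepsilon,K$, the model or $\widetilde{\mathbb E}$. We chain a number of such assertions that depends only on $r$, and fix $K$ at the very end. Since $L\ge2$, constants are absorbed into powers of $L$.

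Write
$$\Delta=\Gamma-G,\qquad D_a=\sum_b\Delta_{ab}\partial_b .$$
The matrix $\Delta$ is symmetric and does not depend on $s$, so the operators $D_a$, $\partial_b$ and $H_{\pm\Delta}$ all commute. These operators preserve boundedness. So do products, and sums of at most $L^k$ terms. The polynomials $Q'_j$ are bounded, and the $Q_j$ are null.

We use three rules.

**(R1)** *A sum of at most $L^k$ null polynomials is null. If $f$ is null and $g$ is bounded, then $fg$ is null and $\langle f\rangle$ is small.*

The first claim is the triangle inequality. The others follow from $\langle f^2g^2\rangle\le\langle f^2\rangle^{1/2}\langle f^2g^4\rangle^{1/2}$ and $\langle f\rangle^2\le\langle f^2\rangle$.

**(R2)** *If $v=(v_1,\dots,v_d)$ has bounded entries and $\langle\|v\|^{2r}\rangle$ is small, then each $v_i$ is null.*

Indeed, $\|v\|^{2r}-v_i^{2r}$ is a sum of squares. The numbers $u_t=\langle v_i^{2t}\rangle$ satisfy $u_0=1$ and $u_t^2\le u_{t-1}u_{t+1}$, which gives $u_1\le u_r^{1/r}$.

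**(R3)** *Let $f_t$ depend polynomially on $t$, with degree at most $r^2$. If $f_0,f_1,\dots,f_{r^2}$ are null, so is $\frac d{dt}f_t|_{t=0}$.*

This is Lagrange interpolation.

We write $f\equiv g$ when $f-g$ is null, entrywise for vectors. The absence of lines in $V$ is used only through the next lemma.

**Lemma A.1** *Let $v(s,z)$ have bounded entries. If $\partial_v^\ell Q_j$ is null for all $j$ and $1\le\ell\le r$, then $v\equiv0$.*

**Proof.** In Case 1, a bounded polynomial is null exactly when it vanishes almost surely. Thus $S+\mathbb Rv\subset V$ almost surely, which forces $v=0$ almost surely.

In Cases 2 and 3, fix $s$, substitute $v(s,z)$ in (3), and apply $\widetilde{\mathbb E}$. The result is nonnegative for almost every $s$. Hence $\langle\|v\|^{2r}\rangle\le L\langle\Phi_Q(s,v)\rangle$. The right side is small by (R1), and (R2) concludes. ∎

### A.2 The characteristics are straight

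For polynomials $F,P$ and $p\ge0$ define
$$[F]_p(P)=\sum_{a_1,\dots,a_p}(D_{a_1}\cdots D_{a_p}F)\;\partial_{a_1}P\cdots\partial_{a_p}P,\qquad [F]_0(P)=F.$$
We omit the argument when it is $P$. For $p\ge1$, Leibniz's rule gives
$$\frac d{dt}[F]_p(P+tP_1)\Big|_{t=0}=p\sum_a[D_aF]_{p-1}\,\partial_aP_1, \tag{5}$$
$$\partial_b[F]_p=[\partial_bF]_p+p\sum_a[D_aF]_{p-1}\,\partial_a\partial_bP. \tag{6}$$
Because $\Delta$ is symmetric, we also have, for all $F_1,F_2,p_1,p_2$,
$$\sum_b[D_bF_1]_{p_1}[\partial_bF_2]_{p_2}=\sum_b[\partial_bF_1]_{p_1}[D_bF_2]_{p_2}. \tag{7}$$

**Lemma A.2** *Let $1\le p\le r$ and let $F$ be bounded. Suppose that*

*(a) $D^\alpha F$ is null for all $|\alpha|=p+1$;*

*(b) $[F]_p(P)$ is null for every null $P$.*

*Then $[D_iF]_{p-1}(P)$ is null for every $i$ and every null $P$.*

**Proof.** For null $P$, define the vector field $v=v(P)$ by $v_i=[D_iF]_{p-1}(P)$. Put $P_1=[F]_p(P)$, which is null by (b).

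*Step 1: $v$ is tangent.* If $P_2$ is null, then (5), (b) and (R3) give
$$v\cdot\nabla P_2=\frac1p\,\frac d{dt}[F]_p(P+tP_2)\Big|_{t=0}\equiv0. \tag{8}$$

*Step 2: the acceleration of $v$ comes from a variation of $P$.* We claim that
$$(v\cdot\nabla)v\equiv\frac1p\,\frac d{dt}v(P+tP_1)\Big|_{t=0}. \tag{9}$$
Let $W_{ia}=(p-1)[D_aD_iF]_{p-2}$, with $W=0$ if $p=1$. By (5), the derivative on the right of (9) equals $W\nabla P_1$.

By (6),
$$(v\cdot\nabla)v_i=\sum_b[D_bF]_{p-1}[\partial_bD_iF]_{p-1}+\big(W(\nabla^2P)v\big)_i .$$
By (7), the sum over $b$ equals $\sum_b[\partial_bF]_{p-1}[D_bD_iF]_{p-1}$. In each term of the second factor, $p+1$ operators $D$ act on $F$. This sum is therefore null by (a), and
$$(v\cdot\nabla)v\equiv W(\nabla^2P)v.$$

Using (6) again,
$$(W\nabla P_1)_i=\sum_aW_{ia}[\partial_aF]_p+p\big(W(\nabla^2P)v\big)_i .$$
The sum over $a$ is zero if $p=1$. Otherwise, by (7), it equals $(p-1)\sum_a[\partial_aD_iF]_{p-2}[D_aF]_p$, which is null by (a). Hence $W\nabla P_1\equiv pW(\nabla^2P)v$, and (9) follows.

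*Step 3: the whole line in direction $v$ lies in $V$.* Fix $j$. Write $q_\ell(s,v)=\partial_v^\ell Q_j(s)$ and $T_\ell(P)=q_\ell(s,v(P))$. We show by induction on $\ell\le r$ that $T_\ell(P)$ is null *for every null $P$*.

For $\ell=0$ we have $T_0(P)=Q_j$, which is null. For the induction step, the chain rule and (9) give
$$v\cdot\nabla T_\ell(P)=T_{\ell+1}(P)+\nabla_vq_\ell(s,v)\cdot(v\cdot\nabla)v\;\equiv\; T_{\ell+1}(P)+\frac1p\,\frac d{dt}T_\ell(P+tP_1)\Big|_{t=0}.$$
The left side is null by (8) and the induction hypothesis. The polynomial $T_\ell(P+tP_1)$ has degree at most $\ell(p-1)\le r^2$ in $t$. It is null for $t=0,\dots,r^2$, by the induction hypothesis applied to $P+tP_1$. So the last term is null by (R3), and $T_{\ell+1}(P)$ is null.

Lemma A.1 now gives $v\equiv0$. ∎

**Corollary A.3** *Under the assumptions of Lemma A.2, $D^\alpha F$ is null for all $|\alpha|=p$.*

**Proof.** By the lemma, each $D_iF$ satisfies (a) and (b) with $p-1$ in place of $p$. After $p$ applications we find that $[D^\alpha F]_0=D^\alpha F$ is null. ∎

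### A.3 All coefficients vanish

**Proposition A.4** *For all $j$, all $a\le d$, all $0\le\ell\le r$ and every bounded $g$, the number $\widetilde{\mathbb E}M_G(g\,D_a^\ell Q'_j)$ is small.*

**Proof.** Fix $j$ and put $F=H_\Delta Q'_j$. This polynomial is bounded and has degree at most $r$ in $s$. Consider the operator
$$Af=\sum_{|\alpha|\le r}\frac1{\alpha!}(D^\alpha F)\,\partial^\alpha f .$$
By Lemma 2.1, $Af=H_\Delta(Q'_j\,H_{-\Delta}f)$. So (2) and (4) show that
$$\langle Af\rangle=\widetilde{\mathbb E}M_G(Q'_j\,H_{-\Delta}f)\quad\text{is small for every bounded } f. \tag{10}$$

We prove by downward induction on $|\alpha|$ that every $D^\alpha F$ is null. These polynomials are zero for $|\alpha|>r$. Let $0\le p\le r$ and assume the claim for $|\alpha|>p$.

Let $P$ be null and $h$ bounded, and expand $A(P^ph)$.

- The terms with $|\alpha|>p$ are null by assumption.
- If $|\alpha|<p$, then $\partial^\alpha(P^ph)$ is $P$ times a bounded polynomial, hence null.
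- If $|\alpha|=p$, the only terms without an undifferentiated factor $P$ are those where each copy of $P$ receives exactly one derivative. Thus $\partial^\alpha(P^ph)\equiv p!\,(\nabla P)^\alpha h$.

By the multinomial formula,
$$A(P^ph)\equiv h\,[F]_p(P).$$
Choose $h=[F]_p(P)$. By (10) and (R1), $\langle h^2\rangle$ is small. So $[F]_p(P)$ is null for every null $P$. If $p=0$, this says that $F$ is null. If $p\ge1$, Corollary A.3 shows that $D^\alpha F$ is null for $|\alpha|=p$. This completes the induction.

Finally, by Lemma 2.1,
$$H_\Delta(g\,D_a^\ell Q'_j)=\sum_\alpha\frac1{\alpha!}(D^\alpha D_a^\ell F)\,\partial^\alpha H_\Delta g .$$
The right side is null. The proposition follows from (2) and (R1). ∎

### A.4 Proof of Theorem 2.3

(a) Let $K=K(r)$ be large enough for Proposition A.4 with $g=D_a^\ell Q'_j$. By Jensen's inequality, $S$ and $S'$ have finite moments of order $2K$. Let $\widetilde{\mathbb E}$ be evaluation at $G=\Gamma'$ and at a system $Q'$ defining $V'$. Choose $L$ so large that all the size bounds of A.1 hold.

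Since the moments of $X$ and $X'$ agree, $M_G(f)=\mathbb Ef(S')$ for $\deg f\le2K$. Hence (4) holds with $\varepsilon=0$, and we are in Case 1. Proposition A.4 gives
$$\mathbb E\big(D_a^\ell Q'_j(S')\big)^2=0\qquad\text{for all $j$, $a$ and $0\le\ell\le r$}.$$
Now $D_a^\ell=\partial_v^\ell$ with $v=\Delta e_a$, so $S'+\mathbb R\Delta e_a\subset V'$ almost surely. As $V'$ is line-free, $\Delta e_a=0$ for every $a$.

(b) Choose $L$ so that both models satisfy (i), and apply Lemma 3.1(a) to both. The damped observations have the same law and all moments. Their signals lie on invertible linear images of $V$ and $V'$, which are line-free and defined in degree $r$. By (a),
$$\Gamma(I+\Gamma/L^2)^{-1}=\Gamma'(I+\Gamma'/L^2)^{-1},$$
so $\Gamma=\Gamma'$. Dividing the characteristic function of $X$ by that of $N$ identifies the law of the signal. ∎

### A.5 Proof of Theorem 3.2

Below, $C$ denotes constants depending on $r$ and $K$. We fix $K=K(r)$ as required by the paragraph on accuracy, and then $C_0$ by Lemma 3.1. This order is legitimate, because levels depend neither on $K$ nor on the scale.

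Since $\|\widehat\Gamma-\Gamma\|\le3L$ always, we may assume that $n$ exceeds any fixed power of $L$. Until the last paragraph, $S$, $\Gamma$ and $Q$ refer to the damped model.

*Sampling error.* With probability $1-O(1/n)$, at least $n/12$ points are retained. Given their number, they are independent copies from the damped model. There are at most $L^C$ monomials of degree at most $2K$, each of variance at most $L^C$. By Chebyshev's inequality, outside an event of probability $L^Cn^{-1/3}$ all these empirical moments have error at most $n^{-1/3}$. We work on the complementary event. There, for every pseudo-expectation,
$$|\widetilde{\mathbb E}(\widehat M_G-M_G)(f)|\le L^Cn^{-1/3}\|f\|_1\qquad(\deg f\le2K). \tag{11}$$

*Feasibility.* Consider evaluation at the true point $z^*=(\Gamma,Q)$, with $Q$ padded by zeros. With $M$ in place of $\widehat M$, the left side of (C1) is zero. The first term in (C2) becomes
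$$\mathbb E\,\Phi_Q(S,v)-L_1^{-1}\|v\|^{2r},\qquad v=\gamma-\Gamma e_a .$$
This is nonnegative. On $\mathcal C_{\rm sos}$ it is a sum of squares, since these form a closed convex cone.

Now restore $\widehat M$ and modify the functional. For (a), move $z^*$ to the nearest grid point. For (b), mix the evaluation at $z^*$ with the uniform distribution on the cube $\{|z_i|\le1\}$, giving the latter weight $1/n$. By (11), the quantities in (C1) and the $\|\cdot\|_1$ norm of the change in (C2) are at most $L^Cn^{-1/3}\le\varepsilon_n/2$.

In the basis of monomials of degree at most $r$, the polynomial $(1+\|\gamma\|^2)^r$ has a Gram matrix $\succeq I$. Any polynomial $e$ of degree at most $2r$ has a Gram matrix of norm at most $\|e\|_1$. So the last term of (C2) absorbs the change, and the constraints are feasible in both versions.

*Running time.* The point just constructed in (b) is strictly feasible. Its Gram matrices in (C2) are $\succeq\varepsilon_nI/2$, and its scalar inequalities have slack at least $1/n$, apart from the normalization $\widetilde{\mathbb E}1=1$. Its moment matrix is $\succeq L^{-C}I/n$, as one sees by expanding in products of Legendre polynomials on the cube.

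Thus the program has size $L^C$ and, within its affine constraints, contains a ball of radius $(nL)^{-C}$ at distance at most $L^C$ from the origin. The ellipsoid method finds a feasible point in time $(nL)^C$ [Grötschel et al., 1988]. We stop it after that time in any case.

*Accuracy.* Let $\widetilde{\mathbb E}$ be any solution. By (C1) and (11), inequality (4) holds with $\varepsilon=2\varepsilon_n$. We are in Case 2 or Case 3 of A.1, with $L_1$ in place of $L$.

Evaluate (C2) at $\gamma=\Gamma e_a$ and use (11). This gives
$$L_1^{-1}\,\widetilde{\mathbb E}\|\Delta e_a\|^{2r}\le\widetilde{\mathbb E}M_G\big(\Phi_{Q'}(\cdot,\Delta e_a)\big)+\varepsilon(1+L_1^2)^r .$$
The polynomial $\Phi_{Q'}(s,\Delta e_a)$ is a sum of at most $rL$ terms $g\,D_a^\ell Q'_j$ with $g$ bounded. So the right side is small by Proposition A.4. By (R2) and (R1), every entry of $\widetilde{\mathbb E}\Delta$ is small. Hence the Frobenius norm of $\widetilde{\mathbb E}G-\Gamma$ is at most $L^Cn^{-c}$.

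*Return to the original model.* Clipping is the Frobenius projection onto the convex set $\{0\preceq G\preceq LI\}$, which contains the damped covariance. On this set, the map
$$G\mapsto G(I-G/L^2)^{-1}=L^2\big((I-G/L^2)^{-1}-I\big)$$
is $4$-Lipschitz, and it sends the damped covariance to the original one. The exceptional event contributes at most $3L\cdot L^Cn^{-1/3}$ to the risk. ∎

## B Additional proofs

### B.1 Proofs of Lemmas 2.1 and 2.2

For Lemma 2.1, take the formal power series $f=e^{\langle a,s\rangle}$ and $g=e^{\langle b,s\rangle}$. Both sides equal $e^{a^\top Gb}(H_Gf)(H_Gg)$. Comparing coefficients in $a$ and $b$ gives the identity for monomials, hence for all polynomials.

For Lemma 2.2, let $\omega(\rho)$ be the minimum of $\Phi_Q(s,v)$ over $s\in V$, $\|s\|\le\rho$ and $\|v\|=1$. Whenever this compact set is nonempty, $\omega(\rho)>0$ because $V$ is line-free. This proves the first claim.

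The function $1/\omega$ is semialgebraic, so it is bounded by a power of $\rho$ for large $\rho$ [Bochnak et al., 1998, Section 2.6]. Replacing $r$ by $r'>r$ multiplies $\Phi_Q(s,v)$ by $(1+\|s\|^2)^{r'-r}$ when $\|v\|=1$. This proves the second claim. ∎

### B.2 Proof of Lemma 3.1

(a) We have $\frac23I\preceq B\preceq I$. Write $N=\Gamma^{1/2}Z$ with $Z$ standard normal, and complete the square. Given $S=s$, the observation is retained with probability
$$\pi(s)=(\det B)^{1/2}\exp\big(-s^\top Bs/(2L^2)\big),$$
and its law given retention is $\mathcal N(Bs,B\Gamma)$. Since $\operatorname{tr}\Gamma\le L^2$, we have $\det B\ge e^{-1}$. Hence $\pi(s)\ge e^{-1}$ for $\|s\|\le L$, and $\mathbb E\pi(S)\ge1/(2e)>1/6$.

The new signal $\bar S$ is the image under $B$ of the old signal reweighted by $\pi$. Therefore
$$\mathbb E\|\bar S\|^k\le6\sup_{t\ge0}t^ke^{-t^2/(3L^2)}\le C_kL^k .$$

(b) The new equations are $\bar Q_j(s)=Q_j(B^{-1}s)$, and $\|\bar Q_j\|_1\le L^C$. Put $w=B^{-1}v$, so that $\partial_v^\ell\bar Q_j(Bs)=\partial_w^\ell Q_j(s)$. Both $\|w\|^2-\|v\|^2$ and $\frac94\|v\|^2-\|w\|^2$ are sums of squares. Also $1+\|s\|^2\le\frac94(1+\|Bs\|^2)$. Hence
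$$L^{-1}\|v\|^{2r}\le L^{-1}\|w\|^{2r}\le\Phi_Q(s,w)\le(9/4)^{2r}\,\Phi_{\bar Q}(Bs,v).$$
The first and last differences are sums of squares in $v$, and the middle one is the form (3). A sufficiently large $C_0$ gives all the claims. ∎

### B.3 Proof of Proposition 4.1

We need a Positivstellensatz with uniform bounds in fixed dimension.

**Lemma B.1** *For all $m,r$ there is $C$ with the following property. Let $\Theta$ be a form of degree $2r$ on $\mathbb R^m$ with $\|\Theta\|_1\le1$. Suppose that $\Theta\ge t$ on the unit sphere, where $0<t\le1$. Then*
$$t^{2\kappa}+\sigma(w)=\lambda_1(w)\Theta(w)+\lambda_2(w)(\|w\|^2-1),$$
*where $\sigma$ is a sum of squares, and $\kappa$, all degrees, $\|\lambda_1\|_1$ and $\|\lambda_2\|_1$ are at most $C$.*

**Proof.** We use two facts from Bochnak et al. [1998, Theorems 2.7.2 and 4.4.2].

- A closed semialgebraic set is a finite union of sets $\{g_1\ge0,\dots,g_u\ge0\}$.
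- If a polynomial $f$ vanishes on $\{g_i\ge0,\ h_j=0\}$, then $f^{2\kappa}+\sigma$ lies in the ideal of the $h_j$ for some $\kappa$. Here $\sigma$ is a sum of products of the $g_i$ with squares.

The pairs $(\Theta,t)$ satisfying the assumptions, with $t=0$ allowed, form a compact semialgebraic set. Decompose it by the first fact. On each piece, the equations $\Theta(w)=0$ and $\|w\|^2=1$ force $t=0$. The second fact gives one identity per piece, polynomial in $(\Theta,t,w)$. Specializing $(\Theta,t)$ in these finitely many identities proves the lemma. ∎

Fix $s$ as in the proposition and put $q_{j\ell}(v)=\partial_v^\ell Q_j(s)$ for $1\le\ell\le r$. It suffices to show that
$$\sum_{j,\ell}\|v\|^{2(r'-\ell)}q_{j\ell}^2-L^{-C'}\|v\|^{2r'}$$
is a sum of squares. The cone of sums of squares is closed. By duality, we need only test this form against linear functionals on forms of degree $2r'$ that are nonnegative on squares and equal to $1$ at $\|v\|^{2r'}$.

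Extend such a functional to all polynomials of degree at most $2r'$. Send terms of odd degree to zero, and homogenize terms of even degree with powers of $\|v\|^2$. The extension $\widetilde{\mathbb E}$ is nonnegative on squares, as one sees by separating even and odd parts. It satisfies $\widetilde{\mathbb E}(\|v\|^2-1)^2=0$ and $|\widetilde{\mathbb E}v^\nu|\le1$. We must show that
$$\varepsilon:=\sum_{j,\ell}\widetilde{\mathbb E}q_{j\ell}^2\ge L^{-C'}.$$

Assume $\varepsilon\le1$, and use the terminology and rule (R1) of A.1, with $z=v$ and $K=r'$. Levels may now also depend on $m$. The polynomials $q_{j\ell}$ and $\|v\|^2-1$ are null. So is
$$v^\top\Omega v=\sum_jc_jq_{j2}+L\sum_jq_{j1}^2.$$
Let $\Pi$ project onto the eigenvectors of $\Omega$ with eigenvalue below $1/L$. Since $v^\top\Omega v-L^{-1}\|v-\Pi v\|^2$ is a sum of squares, $v\equiv\Pi v$.

If $\Pi=0$, then $1\equiv\|v\|^2\equiv0$, so the number $1$ is small.

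Otherwise let $w$ be the coordinates of $\Pi v$ in an orthonormal basis of the range of $\Pi$. There are at most $m$ of them, and $\|w\|^2-1$ is null. Put $\Theta(w)=L^{-C_1}\Phi_Q(s,\Pi v)$, with $C_1$ chosen so that $\|\Theta\|_1\le1$. Then $\Theta$ is null, because $\Phi_Q(s,\Pi v)\equiv\Phi_Q(s,v)\equiv0$. By (iii), $\Theta\ge t:=L^{-1-C_1}$ on the unit sphere. Applying $\widetilde{\mathbb E}$ to the identity of Lemma B.1 shows that $t^{2\kappa}$ is small.

In both cases $L^{-C}\le L^k\varepsilon^{1/k}$, with $C$ and $k$ depending only on $(r,m)$, provided $r'\ge k$. This is the required bound on $\varepsilon$. ∎

### B.4 Proof of Theorem 4.2

Let $Z$ be standard normal. The models $(S,\Gamma)=(s_0+Zw,\,I)$ and $(s_0,\,I+ww^\top)$ give the same law. So $\Gamma$ is not identifiable.

Let $Z_k$ follow the $k$-point Gauss quadrature rule for $Z$. It is symmetric, satisfies $|Z_k|\le2\sqrt k$, and has the same moments as $Z$ up to order $2k-1$. By the sign of the quadrature remainder, its even moments do not exceed those of $Z$.

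For $0<t\le1/(2\sqrt k)$, compare the models
$$(s_0+tZ_kw,\ I)\qquad\text{and}\qquad(s_0,\ I+t^2ww^\top).$$
They differ only in the coordinate along $w$. After subtracting $s_0$, that coordinate has the law of $Y+Z'$, where $Z'$ is an independent standard normal variable and $Y$ is $tZ_k$ or $tZ$ respectively. Its density relative to $\mathcal N(0,1)$ has the Hermite expansion $\sum_i\mathbb E[Y^i]\,\mathrm{He}_i/i!$.

By Cauchy–Schwarz and $((i-1)!!)^2\le i!$, the total variation distance between the two models is at most
$$\frac12\Big(\sum_{i\ge2k,\ i\text{ even}}t^{2i}\Big)^{1/2}\le t^{2k}.$$
If $nt^{2k}\le\frac12$, Le Cam's two-point bound gives a risk of at least $t^2/4$.

Take $t=1/(2\sqrt k)$, with $k$ the least integer such that $(4k)^k\ge2n$. Then $k=O(\log n/\log\log n)$ and the risk is at least $1/(16k)$. ∎

For Comment 3, take instead $d=1$, $s_0=0$, $k=r$ and $t^{2r}=1/(2n)$. Both signals lie on the zeros of monic polynomials of degree $r$ with bounded coefficients, so both models belong to one fixed class $\mathcal C_{\rm sos}(r,L)$. The risk is at least $(2n)^{-1/r}/4$ for large $n$.
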